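# Passes, Memory and Accuracy for the Smooth Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton's method for the smooth support vector machine (SSVM) converges quadratically for each fixed smoothing parameter $\alpha$, but the classifier being approximated is the limit $\alpha=\infty$. We find the best rate that holds uniformly in $\alpha$ and in the data, among all algorithms that read the data sequentially and store $S$ bits. Let there be $m$ examples in the unit ball of $R^n$, let $\lambda\le1$ be the regularization weight, and let $S$ exceed a fixed polynomial in $n$, $1/\lambda$, $\log m$ and the number of passes $k$. For every $\alpha\ge1$, a randomized Newton algorithm comes within $S^{-c(k+k^2/n)}$ of the solution. When $n\ge2$, $\lambda\le1/(100n)$, and $m$ and $\alpha$ are large, no algorithm improves on this except in the constant $c$. In this range and in fixed dimension, accuracy $\delta$ costs $\Theta(\sqrt{\log(1/\delta)/\log S})$ passes, whereas the machine with unsquared slacks needs $\Omega(\log(1/\delta)/\log S)$. For one pass, fixed $n$, fixed $\lambda\le1/100$ and large $m$, we also find the exact memory exponents of both unsmoothed machines.

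## 1 Introduction

Lee and Mangasarian [10] squared the slacks of the support vector machine, regularized its offset, and smoothed the resulting objective. They proved that the smooth solution tends to the unsmoothed one as $\alpha\to\infty$, and that a Newton-Armijo method converges quadratically for fixed $\alpha$. They computed with $\alpha=\infty$, and named datasets too large for memory as a next goal. A Newton iteration needs only a few sums over the data, so it suits such datasets. This raises a question: how much of the quadratic convergence can any algorithm with limited memory retain as $\alpha\to\infty$?

Under the assumptions of Theorem 2.1, the answer is that $k$ passes yield on the order of
$$(k+k^2/n)\log S$$
correct digits, and no more. The best convergence is linear for about $n$ passes. It is superlinear afterwards, but never of any order greater than one. The upper bound needs no nondegeneracy assumption, so any number of examples may lie on or near the bounding planes.

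Earlier results are of a different kind. For $\alpha=\infty$, Newton's method terminates finitely [12]. Globalized semismooth Newton methods [2] have global rates, but their superlinear convergence is asymptotic. Gradient-corrected subproblems, as in [17], give a linear rate. Pass-efficient algorithms are known for selection [15], and for linear programming and the hard-margin machine [4, 5, 6]. As noted in [4], that approach does not cover soft margins, whose combinatorial dimension grows with $m$.

The closest work concerns one pass. Andoni et al. [3] studied the machine with unsquared slacks and regularized offset, and gave upper and lower bounds for training that do not meet. Li, Lin and Woodruff [11] obtained tight bounds in fixed dimension for evaluating its objective. We close the gap for training, for fixed $n$ and fixed $\lambda\le1/100$.

The paper is arranged as follows. Section 2 defines the model and states the main theorem. Section 3 gives the algorithm, which takes Newton steps from randomly chosen intersections of the hyperplanes on which the objective changes form. Section 4 proves the matching lower bound. Section 5 shows that the superlinear rate is lost when the slacks are not squared, and gives the one-pass exponents, which are proved in the Appendix.

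As for notation, a prime denotes transposition, $t_+=\max\{t,0\}$, $\|\cdot\|$ is the Euclidean norm, and $\|u\|_M^2=u'Mu$. Positive constants $c$, $C$ and those implied by $O$, $\Omega$, $\Theta$ are absolute, except in Theorem 5.2 and the Appendix.

## 2 The SSVM in Limited Memory

The data are rows $A_1,\dots,A_m\in R^n$ with $m\ge3$ and $\|A_i\|\le1$, and labels $D_{ii}=\pm1$. Put
$$d=n+1,\qquad z=(w,\gamma)\in R^d,\qquad a_i=D_{ii}(A_i,-1)',\qquad r_i(z)=1-a_i'z .$$
Thus $\|a_i\|\le\sqrt2$. Let $p(t,\alpha)=t+\alpha^{-1}\log(1+e^{-\alpha t})$ and $p(t,\infty)=t_+$. Throughout, $0<\lambda\le1$ and $1\le\alpha\le\infty$. The SSVM minimizes
$$\Phi_\alpha(z)=\frac\lambda2\|z\|^2+\frac1{2m}\sum_{i=1}^m p(r_i(z),\alpha)^2. \tag{1}$$
This is problem (9) of [10] divided by $\nu m$, with $\lambda=1/(\nu m)$. We write $z_\alpha$ for its solution and $\bar z=z_\infty$. For comparison we also consider the machine with unsquared slacks, which minimizes
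$$\frac\lambda2\|z\|^2+\frac1m\sum_{i=1}^m r_i(z)_+. \tag{2}$$

A *$k$-pass, $S$-bit algorithm* knows $n,m,\lambda,\alpha$, reads the examples $k$ times in the order given, and keeps at most $S$ bits from one example to the next. It may be randomized, and its computation is not charged. It has *accuracy $\delta$* if, on every dataset, its output is within distance $\delta$ of the solution with probability at least $2/3$.

**Theorem 2.1** There is a constant $C$ with the following property. Suppose that
$$n\ge2,\quad \lambda\le\frac1{100n},\quad \delta\le\frac1S,\quad m\ge(\lambda\delta)^{-3},\quad \frac2{\lambda\delta}\le\alpha\le\infty,\quad S\ge\Big(\frac{n\log m}{\lambda}\Big)^C.$$
Then the least number of passes in which an $S$-bit algorithm can solve (1) with accuracy $\delta$ is
$$\Theta\big(\min\{L,\sqrt{nL}\}\big),\qquad L=\frac{\log(1/\delta)}{\log S}.$$

The proof is completed at the end of Section 4. We start with two elementary lemmas. Define the computable error bound $\rho_\alpha(z)=\|\nabla\Phi_\alpha(z)\|/\lambda$.

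**Lemma 2.2**

(i) Each function $\frac12p(r_i(z),\alpha)^2$ is convex with a 4-Lipschitz gradient, and
$$\|z-z_\alpha\|\le\rho_\alpha(z)\le(5/\lambda)\|z-z_\alpha\|.$$

(ii) $\|z_\alpha-\bar z\|\le2/(\lambda\alpha)$.

(iii) For $\alpha<\infty$, a full Newton step from $z$ ends within $(3\alpha/\lambda)\|z-z_\alpha\|^2$ of $z_\alpha$.

**Proof** Let $\alpha<\infty$ and $\ell=p^2/2$, and let dots denote derivatives in $t$. We have
$$0\le p-t_+\le1/\alpha,\qquad 0\le\dot p\le1,\qquad 0\le\ddot p\le\alpha\min\{1/4,e^{-\alpha|t|}\},\qquad |\dddot p|\le\alpha\ddot p.$$
Hence $p\ddot p\le(1+\alpha|t|)e^{-\alpha|t|}\le1$, which gives $0\le\ddot\ell\le2$ and $|\dddot\ell|\le2\alpha$. Part (i) follows from $\lambda$-strong convexity, and holds equally for $\alpha=\infty$. The Hessian of $\Phi_\alpha$ is $6\alpha$-Lipschitz, so the usual Newton estimate gives (iii).

Finally, $\dot\ell-t_+=(p-t_+)\dot p-t_+(1-\dot p)$ is a difference of two numbers in $[0,1/\alpha]$. Thus $\|\nabla\Phi_\alpha(\bar z)\|\le\sqrt2/\alpha$, which gives (ii). $\Box$

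**Lemma 2.3** Replace the average in (1) or (2) by an expectation over a distribution of labelled examples in the unit ball. Altering a mass $\eta$ of this distribution, or moving the examples by an average distance $\eta$, moves the solution by $O(\sqrt\eta/\lambda)$.

**Proof** The objective is at most 2 at the origin, so all solutions lie in the ball of radius $2/\sqrt\lambda$. On this ball each loss is $O(1/\lambda)$ and is $O(1/\lambda)$-Lipschitz in the example. The two objectives therefore differ there by at most $\eta_1=O(\eta/\lambda)$. By strong convexity their minimizers are within $\sqrt{2\eta_1/\lambda}$. $\Box$

## 3 A Randomized Newton Algorithm

Fix integers $R\ge8$ and $\Delta\ge100\max\{d,1/\lambda,R,\log m\}$, and put
$$J=\lfloor R/(6d)\rfloor,\qquad T=\Delta^J,\qquad \delta_R=\Delta^{1-R(J+1)/2}. \tag{3}$$

The algorithm has two subroutines. The first is a gradient-corrected subproblem of the type used in [17]. A **correction** of $z$ draws $\Delta^{13}$ examples independently and uniformly and forms the objective (1) of this sample. It adds the linear function that makes the gradient at $z$ equal to $\nabla\Phi_\alpha(z)$, and returns the minimizer $z^+$ of the resulting function $\tilde\Phi$.

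**Lemma 3.1** With probability at least $1-1/\Delta$, we have $\rho_\alpha(z^+)\le\rho_\alpha(z)/(2\Delta^4)$.

**Proof** Write
$$\nabla\tilde\Phi(z_\alpha)=[\nabla\tilde\Phi(z_\alpha)-\nabla\tilde\Phi(z)]-[\nabla\Phi_\alpha(z_\alpha)-\nabla\Phi_\alpha(z)].$$
This is the deviation from its mean of an average of $\Delta^{13}$ independent vectors of norm at most $4\|z-z_\alpha\|$. Since $\|z^+-z_\alpha\|\le\|\nabla\tilde\Phi(z_\alpha)\|/\lambda$, Lemma 2.2 gives
$$E\,\rho_\alpha(z^+)^2\le400\lambda^{-4}\Delta^{-13}\rho_\alpha(z)^2.$$
Apply Markov's inequality and $1/\lambda\le\Delta/100$. $\Box$

The second subroutine solves a random square subsystem of a linear system, in the hope of avoiding its inaccurate equations, as in [8]. It uses the two-stage volume sampling of [7], from which the first half of the next proof is taken.

Let $b_i'u=c_i$ be finitely many equations in $u\in R^d$, with $b_i\ne0$ and $M=\sum b_ib_i'$ nonsingular. For a set $B$ of $d$ indices, let $b_B$ be the matrix with rows $b_i'$, $i\in B$. A **basis draw** samples $d^2$ indices independently with probabilities $\pi_i=b_i'M^{-1}b_i/d$. It selects $d$ of the sampled positions with probability proportional to $(\det b_B)^2/\prod_{i\in B}\pi_i$, where $B$ lists the indices in those positions. It returns the solution $u_B$ of the selected equations, or 0 if all the determinants vanish.

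**Lemma 3.2** Suppose that a set $G$ of the equations satisfies, for some $\eta>0$,
$$\det\Big(\sum_{i\in G}b_ib_i'\Big)\ge\frac{\det M}{\Delta},\qquad \sum_{i\in G}(c_i-b_i'\bar z)^2\le\eta^2.$$
Then with probability at least $1/(4\Delta)$ a basis draw returns $u$ with $\|u-\bar z\|_M^2\le2d\Delta\eta^2$.

**Proof** By a linear change of variables we may take $M=I$. Let $s=d^2$, and rescale each sampled vector to $b_i/\sqrt{s\pi_i}$. The sum of the $s$ outer products has trace $d$, so its determinant is at most 1. By the Cauchy-Binet formula, this determinant is the sum of the selection weights $(\det b_B)^2/(s^d\prod_B\pi_i)$.

The expected number of sets of positions that carry a given index set $B$ is $s(s-1)\cdots(s-d+1)\prod_B\pi_i$. Hence $B$ is selected with probability at least
$$\frac{s(s-1)\cdots(s-d+1)}{s^d}(\det b_B)^2\ge\tfrac12(\det b_B)^2. \tag{4}$$

The Cauchy-Binet formula also gives $\sum_{B\subseteq G}(\det b_B)^2\ge1/\Delta$. By Cramer's rule, $(\det b_B)(u_B-\bar z)_j$ is the determinant of $b_B$ with column $j$ replaced by the residuals $c_i-b_i'\bar z$. The sum of the squares of these determinants over $B\subseteq G$ is the Gram determinant of $d-1$ vectors of norm at most 1 and one of norm at most $\eta$. Summing over $j$ and over nonsingular $B$, we get
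$$\sum_{B\subseteq G}(\det b_B)^2\|u_B-\bar z\|^2\le d\eta^2.$$
So the sets with $\|u_B-\bar z\|^2>2d\Delta\eta^2$ contribute at most $1/(2\Delta)$ to $\sum_{B\subseteq G}(\det b_B)^2$. Apply (4) to the others. $\Box$

**Algorithm 3.3 Randomized Newton Algorithm for $\Phi_\infty$**

Start at $z=0$ and perform $R$ rounds of the following five passes.

(i) **Error Bound**: Compute $\rho=\rho_\infty(z)$, and stop if $\rho\le\delta_R$. Define $U=\{i:|r_i(z)|\le2\rho\}$. This set is not stored, since membership can be tested as each example arrives.

(ii) **Linear System**: Compute the matrix $M=T^{-2}I+\frac1m\sum_{i\in U}a_ia_i'$ of the equations
$$a_i'u/\sqrt m=1/\sqrt m\quad(i\in U),\qquad u_j/T=z_j/T\quad(j=1,\dots,d). \tag{5}$$

(iii) **Basis Draws**: Make $\Delta^2$ independent basis draws from (5).

(iv) **Newton Steps**: For each point $u$ returned, let
$$P=\{i\notin U:r_i(z)>0\}\cup\{i\in U:r_i(u)>0\},$$
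and compute the minimizer $\hat u$ of the quadratic $\frac\lambda2\|\cdot\|^2+\frac1{2m}\sum_{i\in P}r_i(\cdot)^2$.

(v) **Correction**: Compute $\nabla\Phi_\infty$ at $z$ and at every $\hat u$, while drawing the sample for a correction. Correct the point with the smallest gradient. Round the result to a grid fine enough that $\rho_\infty$ changes by at most $\delta_R/2$, and take it as the new $z$.

The next lemma is the main step. Every round either gains the large factor $T$ or divides a certain determinant by $\Delta$, and the second alternative can occur only $O(dJ)$ times.

**Lemma 3.4** With probability at least $0.98$, Algorithm 3.3 ends with $\rho_\infty(z)\le\delta_R$.

**Proof** Write $\bar r_i=r_i(\bar z)$, and for $t\ge0$ define
$$V(t)=\det\Big(I+\frac{T^2}m\sum_{i:\,|\bar r_i|\le t}a_ia_i'\Big).$$
This step function is nondecreasing and right-continuous, and $1\le V\le(1+2T^2)^d$. Consider a round that starts with $\rho>\delta_R$, and put
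$$t=\min\{t_1\ge0:V(t_1)\ge V(4\rho)/\Delta\},\qquad h=\max\{t,\rho/T\}.$$
Note that $h\le4\rho$. We claim that, with probability at least $1-1/\Delta$, some candidate in step (v) has $\rho_\infty\le\Delta^3h$.

If $t>\rho/2$, then $z$ itself is such a candidate. Suppose that $t\le\rho/2$. Since $|r_i(z)-\bar r_i|\le\sqrt2\rho$,
$$\{i:|\bar r_i|\le t\}\subseteq U\subseteq\{i:|\bar r_i|\le4\rho\}.$$
Let $G$ consist of the equations of (5) with $|\bar r_i|\le t$, together with the last $d$ equations. Its determinant ratio is at least $V(t)/V(4\rho)\ge1/\Delta$. Its squared residual at $\bar z$ is at most $t^2+\rho^2/T^2\le2h^2$. By Lemma 3.2, except with probability $e^{-\Delta/4}\le1/\Delta$, one of the draws has
$$\|u-\bar z\|_M\le2\sqrt{d\Delta}\,h.$$

For this $u$, compare $P$ with $\{i:\bar r_i>0\}$. The two sets agree outside $U$. Where they disagree inside $U$, we have $|\bar r_i|\le|a_i'(u-\bar z)|$. Since $\nabla\Phi_\infty(\bar z)=0$, the gradient at $\bar z$ of the quadratic in step (iv) has norm at most
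$$\frac{\sqrt2}m\sum_{i\in U}|a_i'(u-\bar z)|\le\sqrt2\,\|u-\bar z\|_M.$$
Strong convexity and Lemma 2.2 now give $\rho_\infty(\hat u)\le15\lambda^{-2}\sqrt{d\Delta}\,h\le\Delta^3h$. This proves the claim.

By Lemma 3.1, except with probability $2/\Delta$, the round ends with
$$\rho_{\rm new}\le\frac h{2\Delta}+\frac{\delta_R}2\le\max\{h/\Delta,\delta_R\}.$$
This holds in all rounds with probability at least $1-2R/\Delta\ge0.98$. Assume that it does and that $\delta_R$ is never reached. Then every round has $\rho_{\rm new}\le h/\Delta\le\Delta^{-1/2}\rho$, and is of one of two types.

(a) If $h=\rho/T$, then $\rho_{\rm new}\le\Delta^{-J-1}\rho$.

(b) Otherwise $h=t>0$ and $4\rho_{\rm new}<t$. The definition of $t$ gives $V(4\rho_{\rm new})<V(4\rho)/\Delta$.

The quantity $V(4\rho)$ never increases. If $J\ge1$, then $V\le\Delta^{3dJ}$, so at most $3dJ\le R/2$ rounds are of type (b). Initially $\rho\le\sqrt2/\lambda\le\Delta$. Whether $J=0$ or $J\ge1$, the final value is therefore at most $\Delta\cdot\Delta^{-R/2}\Delta^{-JR/2}=\delta_R$, a contradiction. $\Box$

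**Theorem 3.5** There are constants $c,C$ such that, for all $n,k\ge1$, all $1\le\alpha\le\infty$ and all $S\ge(2nk\log m/\lambda)^C$, some $k$-pass, $S$-bit algorithm solves (1) with accuracy $S^{-c(k+k^2/n)}$.

**Proof** First let $k\ge49$ and $R=\lfloor(k-1)/6\rfloor$. Truncate the coordinates of each arriving example to $b=O(R^2\log\Delta)$ bits. By Lemma 2.3 this moves the solution by at most $\delta_R$. From now on we work with the truncated data.

Run Algorithm 3.3. Its iterates have $O(b)$ bits per coordinate. Every other stored number comes from a bounded number of summations over the data and solutions of $d\times d$ systems, and the terms of each sum have a common denominator. These numbers are thus rationals of length polynomial in $d$, $b$ and $\log m$; for $\rho$ we store its square. Each sampling step takes one pass by weighted reservoir sampling. The memory used is $\Delta^{O(1)}$.

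By Lemmas 3.4 and 2.2, the output satisfies $\|z-z_\alpha\|\le\delta_R+2/(\lambda\alpha)$. If $\alpha\ge1/\delta_R$, this is at most $3\delta_R/\lambda$, and we stop.

Otherwise $\rho_\alpha(z)\le15/(\lambda^2\alpha)\le\Delta^2/\alpha$. One correction for $\Phi_\alpha$ then gives $(3\alpha/\lambda)\|z-z_\alpha\|\le1/\Delta$, except with probability $1/\Delta$. Each Newton step for $\Phi_\alpha$ takes one pass and at least squares this quantity. After $R$ steps the error is at most $\Delta^{-2^R}\le\delta_R$. This error recursion is a contraction, so carrying it out with $O(b+\log m)$ bits adds at most $\delta_R$.

In both cases we use at most $6R+1\le k$ passes, and the total error is at most
$$\Delta\delta_R\le\Delta^{-R(J+1)/4},\qquad\text{where } J+1\ge\max\{1,R/(6d)\}.$$
Take $\Delta$ to be the integer part of a sufficiently small fixed power of $S$. The hypothesis on $S$ makes this choice admissible.

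For $k<49$, a single correction of $z=0$ has accuracy $\Delta^{-2}$, including rounding, and this suffices. $\Box$

## 4 A Lower Bound for All Algorithms

**Theorem 4.1** There is a constant $C$ with the following property. Let $n\ge2$, $\lambda\le1/(100n)$, $S\ge\max\{2,k\}$ and $\delta=S^{-C(k+k^2/n)}$. If $m\ge(\lambda\delta)^{-3}$ and $2/(\lambda\delta)\le\alpha\le\infty$, then no $k$-pass, $S$-bit algorithm solves (1) with accuracy $\delta$.

We reduce from pointer chasing, as was done for selection in [9]. Call $0,\dots,N-1$ *digits*. Alice and Bob hold maps $f_A$ and $f_B$ of the digits into themselves. Put $f_j=f_A$ for odd $j$ and $f_j=f_B$ for even $j$, and define $v_0=0$ and $v_j=f_j(v_{j-1})$.

**Pointer Chasing Theorem** (Nisan and Wigderson [16]; see also [18]) There are constants $c_0,C_0$ such that any randomized protocol that uses at most $H-2$ messages, and finds $v_H$ with probability at least $2/3$ on every input, communicates at least $c_0N/H^2-C_0H\log N$ bits.

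Suppose Alice supplies the first part of a dataset and Bob the second. A $k$-pass, $S$-bit algorithm then gives a protocol with $2k-1$ messages of $S$ bits, and one more to announce a digit. Fix $N=S^{C_1}\ge144$ for a large integer constant $C_1$. When $S\ge\max\{2,k\}$, we conclude:

($*$) If $2k+2\le H\le4k+4$, the output of the algorithm cannot reveal $v_H$ with probability $2/3$ for all $f_A,f_B$.

We first encode $J$ consecutive pointers in a pair of scalar equations. Put
$$\mu=N^{-J}/4,\qquad q=N^{-J-2},\qquad \sigma=q^J.$$
A *node* of level $j\in\{1,\dots,J\}$ is a string of digits $u=(u_0,\dots,u_{j-1})$. It has center $\xi_u=\sum_{i<j}q^iu_i$, half-width $h_u=q^{j-1}/4$, and interval $I_u=[\xi_u-h_u,\xi_u+h_u]$. Centers of level $j$ are at least $q^{j-1}$ apart, and the interval of a node lies in those of its prefixes.

For shifts $s=(s_u)$ with $0\le s_u\le h_u$, define
$$\Psi_s(\tau)=2\tau+g-\mu\sum_u\big[(\xi_u-h_u-s_u-\tau)_++(\xi_u+h_u+s_u-\tau)_+\big]. \tag{6}$$
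Here $\Psi_0$ is the function with all shifts zero, and the constant $g\in[0,N]$ is chosen so that $\Psi_0(0)=0$. There are at most $2N^J$ nodes, so all slopes of $\Psi_s$ lie in $[2,3]$.

**Lemma 4.2** For any maps $f_1,\dots,f_J$ of the digits into themselves there are shifts $s^+$ and $s^-$, whose entries of level $j$ depend only on $f_j$, with the following property. For any digit $v_0$, with $v_j=f_j(v_{j-1})$, there are $\xi$ and $\eta\in[2,3]$ such that
$$\Psi_{s^-}\Big(\xi+\frac\epsilon\eta\Big)=\Psi_{s^+}\Big(\xi+\sigma\Psi_0(v_J)+\frac\epsilon\eta\Big)=\Psi_0(v_0)+\epsilon\qquad\text{for all }|\epsilon|\le2\sigma. \tag{7}$$
Both arguments lie in $[-1,N]$.

**Proof** For a node $u$ of level $j$, define a target
$$\xi_u^*=\xi_u+q^jf_j(u_{j-1})\quad(j<J),\qquad \xi_u^*=\xi_u+\sigma\Psi_0(f_J(u_{J-1}))\quad(j=J).$$
Set $\mu s_u^+=\Psi_0(\xi_u^*)-\Psi_0(\xi_u)$. Then $0\le s_u^+\le9Nq^j/\mu=36q^{j-1}/N\le h_u$. Let $s^-$ agree with $s^+$ at levels $j<J$ and vanish at level $J$.

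A shift $s_u$ raises its bracket in (6) by exactly $s_u$ on $I_u$. It leaves the bracket unchanged at distance $2h_u$ or more from $\xi_u$, and hence on all other intervals of the same level.

Let $v=(v_0,\dots,v_{J-1})$ and $\xi=\xi_v$. On $I_v$ the function $\Psi_0$ is affine, with some slope $\eta$, and $\Psi_s=\Psi_0-\mu\sum s_u$, the sum running over $v$ and its prefixes. The target of each proper prefix is the center of the next one, so this sum telescopes. On $I_v$ we obtain
$$\Psi_{s^-}=\Psi_0-\Psi_0(\xi)+\Psi_0(v_0),\qquad \Psi_{s^+}=\Psi_0-\Psi_0\big(\xi+\sigma\Psi_0(v_J)\big)+\Psi_0(v_0).$$
The arguments in (7) lie in $I_v\subset[-1,N]$ because $(3N+1)\sigma\le\sigma/(4q)=h_v$. $\Box$

The two solutions in (7) differ by $\sigma\Psi_0(v_J)$. This difference depends neither on the earlier digits nor on a common error $\epsilon$. It can therefore serve as the input of a second pair of equations, in two new dimensions.

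**Proof of Theorem 4.1** Let
$$K=\min\{\lfloor n/2\rfloor,2k+2\},\qquad J=\lceil(2k+2)/K\rceil,\qquad H=KJ.$$
Then $2k+2\le H\le4k+4$ and $KJ^2=O(k+k^2/n)$. For $l=1,\dots,K$, let $\Psi_l^\pm$ be the functions of Lemma 4.2 for the maps $f_{(l-1)J+1},\dots,f_{lJ}$.

*The data.* For a unit vector $x$, a knot $\beta\ge1$ and a slope $\theta>0$, the *item* $(x,\beta,\theta)$ consists of the labelled examples $(x/\beta,+1)$ and $(-x/\beta,-1)$, each with weight $\lambda\beta^2\theta/2$. We form a distribution from items, and put any unused weight equally on $(0,+1)$ and $(0,-1)$. Its objective $\Phi_\infty$ is even in $\gamma$, so the solution has $\gamma=0$. The optimality condition for $w$ is
$$w=\sum_{\rm items}\theta\,(\beta-x'w)_+\,x. \tag{8}$$

Choose $2K\le n$ unit vectors $x_l^\pm$ such that
$$(x_l^+)'x_{l+1}^\pm=\sigma,\qquad (x_l^-)'x_{l+1}^\pm=-\sigma,$$
and all other pairs are orthogonal. They exist because this Gram matrix is diagonally dominant. Put $w_0=2\sum_l(x_l^++x_l^-)$ and $t_l^\pm=(x_l^\pm)'w_0$, so that $|t_l^\pm-2|\le8\sigma$. In direction $x_l^\pm$ place:

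- one item with slope 1 and knot $t_l^\pm+2-\sigma^{2l}g$;
- for each node $u$, two items with slope $\mu$ and knots $t_l^\pm+\sigma^{2l}(\xi_u-h_u-s_u)$ and $t_l^\pm+\sigma^{2l}(\xi_u+h_u+s_u)$, where $s$ is the shift defining $\Psi_l^\pm$.

All knots lie in $[1,5]$, and the slopes in each direction sum to at most 2. The total weight is thus at most $50\lambda n\le1/2$. Each item depends on at most one player's map, and we give it to a player who knows it. Each player adds examples at the origin to reach weight $1/2$.

*The solution.* We look for a solution of the form
$$w=w_0+\sum_l\sigma^{2l}(y_l^+x_l^++y_l^-x_l^-).$$
Put $y_0^\pm=y_{K+1}^\pm=0$, and define
$$F_l=(y_{l-1}^+-y_{l-1}^-)/\sigma,\qquad B_l=y_{l+1}^++y_{l+1}^-. \tag{9}$$
Then $(x_l^\pm)'w=t_l^\pm+\sigma^{2l}\tau_l^\pm$, where $\tau_l^\pm=y_l^\pm+F_l\pm\sigma^3B_l$. If $\tau_l^\pm\in[-1,N]$, the item of slope 1 is active. By (6), the coefficient of $x_l^\pm$ on the right of (8) is then $2+\sigma^{2l}(\tau_l^\pm-\Psi_l^\pm(\tau_l^\pm))$. So (8) holds provided that all $\tau_l^\pm\in[-1,N]$ and
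$$\Psi_l^\pm(\tau_l^\pm)=F_l\pm\sigma^3B_l,\qquad y_l^\pm=\tau_l^\pm-(F_l\pm\sigma^3B_l). \tag{10}$$

For the moment treat $B_1,\dots,B_{K-1}\in[-8N,8N]$ as free parameters, with $B_K=0$. Starting from $F_1=0$, equations (10) and the first equation of (9) determine all $\tau_l^\pm$ and $y_l^\pm$ successively, as continuous functions of $B$. We claim that
$$|F_l-\Psi_0(v_{(l-1)J})|\le\sigma.$$
This holds for $l=1$. If it holds for $l$, then the right sides in the first equation of (10) are within $\sigma+8N\sigma^3\le2\sigma$ of $\Psi_0(v_{(l-1)J})$. Lemma 4.2 gives $\tau_l^\pm\in[-1,N]$, hence $|y_l^\pm|\le4N$, and
$$\tau_l^+-\tau_l^-=\sigma\Psi_0(v_{lJ})+2\sigma^3B_l/\eta. \tag{11}$$
Consequently $|F_{l+1}-\Psi_0(v_{lJ})|\le16N\sigma^2\le\sigma$, which proves the claim.

Since $|y_l^\pm|\le4N$, the second equation of (9) maps the cube of parameters continuously into itself. Brouwer's theorem gives a fixed point. The corresponding $w$ satisfies (8), and is therefore the unique solution $\bar w$. As $B_K=0$ and $t_K^+=t_K^-$, equation (11) gives
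$$(x_K^+-x_K^-)'\bar w=\sigma^{2K+1}\Psi_0(v_H). \tag{12}$$

*Recovering the pointer.* The values of (12) for distinct digits are at least $2\sigma^{2K+1}$ apart, and
$$\sigma^{2K+1}=N^{-J(J+2)(2K+1)}=S^{-O(k+k^2/n)}.$$
There are $O(KN^J)$ distinct examples. Alice and Bob approximate their weights by lists of $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ examples, which alters a mass $O(KN^J/m)$. For $C$ large and $m\ge(\lambda\delta)^{-3}$, Lemma 2.3 shows that the solution moves by at most $\delta$. Passing to the given $\alpha$ moves it by at most $\delta$ more, by Lemma 2.2.

An output of accuracy $\delta$ thus determines (12) to within $3\sqrt2\,\delta$. For $C$ large this is less than $\sigma^{2K+1}$, so the output reveals $v_H$. This contradicts ($*$). $\Box$

**Proof of Theorem 2.1** The least $k$ for which $k+k^2/n$ exceeds a given constant multiple of $L$ is $\Theta(\min\{L,\sqrt{nL}\})$. Since $1\le L=O(\log m)$, the conditions on $S$ in Theorems 3.5 and 4.1 hold for all $k=O(L)$. Theorem 3.5 gives the upper bound.

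If $k+k^2/n$ is less than a small constant times $L$, then the accuracy excluded by Theorem 4.1 is at least $\delta$. Its conditions on $m$ and $\alpha$ then follow from those of Theorem 2.1, which gives the lower bound. $\Box$

The lower bound applies to any implementation of the Newton-Armijo algorithm of [10] that stores $S$ bits. In the setting of Theorem 2.1, with $n$ and $\lambda$ fixed and $S$ polynomial in $\log(1/\delta)$, the optimal number of passes is of order
$$\sqrt{\log(1/\delta)/\log\log(1/\delta)}.$$
The count $O(\log\log(1/\delta))$ suggested by quadratic convergence therefore cannot hold uniformly in $\alpha$ for any algorithm.

## 5 Comparison with the Unsquared Machine

Squaring the slacks was the first modification made in [10]. Without it the term $k^2/n$ disappears, even for a single feature.

**Theorem 5.1** There is a constant $C$ with the following property. Let $n\ge1$, $\lambda\le1/100$, $S\ge\max\{2,k\}$, $\delta=S^{-Ck}$ and $m\ge(\lambda\delta)^{-3}$. Then no $k$-pass, $S$-bit algorithm solves (2) with accuracy $\delta$.

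**Proof** We use only one feature. Let $H=2k+2$ and $q=1/(8NH)$. For $j=1,\dots,H$, define a piecewise linear function $P_j$ as follows. For each string of digits $u_1,\dots,u_{j-1}$, with $u_0=0$, it equals $2q^jf_j(u_{j-1})$ within distance $q^{j-1}/4$ of the point $2+\sum_{i<j}q^iu_i$. It falls linearly to zero at distance $q^{j-1}/2$, and vanishes away from these points. Its slopes are at most $8Nq=1/H$ in absolute value, so
$$\theta_j=\frac1H-\frac{dP_j}{d\beta}\in[0,2/H].$$

For $\beta\in[1,4]$, the owner of $f_j$ gives each of the examples $(1/\beta,+1)$ and $(-1/\beta,-1)$ the weight $\frac12\lambda\beta\theta_j(\beta)\,d\beta$. The total weight is at most $15\lambda<1/2$, and the players fill up at the origin as before. Again $\gamma=0$, and the optimality condition is
$$w=\sum_j\int_w^4\theta_j(\beta)\,d\beta=4-w+\sum_jP_j(w).$$
At $w=2+\sum_{j=1}^Hq^jv_j$ we have $P_j(w)=2q^jv_j$ for every $j$, so this is the solution.

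Knowing $w$ to within $q^H/3=S^{-O(k)}$ reveals $v_H$. Replacing the players' distributions by lists of total length $m$ alters a mass $O(1/m)$ and moves examples by $O(1/m)$ on average. By Lemma 2.3 the solution moves by at most $\delta$. For $C$ large this contradicts ($*$). $\Box$

For a single pass the two machines can be compared exactly.

**Theorem 5.2** Fix $n\ge1$ and $\lambda\le1/100$. There is a constant $C$ such that, for all small $\delta$ and all $m\ge\delta^{-C}$, the least memory of a one-pass algorithm with accuracy $\delta$ is
$$\delta^{-2n/(n+3)}\ \text{ for (1) with }\alpha=\infty,\qquad \delta^{-2n/(n+1)}\ \text{ for (2)},$$
up to factors polynomial in $\log m$. The same holds if the output must instead have objective value within $\delta^2$ of the minimum.

Thus, for fixed $\lambda\le1/100$, the training problem of [3] with objective error $\varepsilon$ has memory $\varepsilon^{-n/(n+1)}$, up to these factors, in every fixed dimension.

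## 6 Conclusion and Future Work

Under the assumptions of Theorem 2.1, the best error attainable for the SSVM after $k$ passes is $S^{-\Theta(k+k^2/n)}$. Newton steps from volume-sampled points attain it, and the machine with unsquared slacks has no such superlinear phase.

These are worst-case results. We have not optimized the polynomial memory requirement of Algorithm 3.3, and we make no claim about its speed in practice. The requirement includes a power of $1/\lambda=\nu m$, so the upper bound is informative only when $\nu m$ is much smaller than $m$. Questions left open include the number of passes when $1/\lambda$ is far larger than the memory, the exact exponent for each $k\ge2$, and the corresponding bounds for nonlinear kernels.

## Appendix

We prove Theorem 5.2. Write the loss as $r_+^\kappa/\kappa$, with $\kappa=2$ for (1) and $\kappa=1$ for (2), and read $r_+^0$ as the indicator of $r>0$. Put $\chi=(n+2\kappa-1)/2$, so that the asserted memory is $\delta^{-n/\chi}$. Constants may depend on $n$ and $\lambda$. Let $Z$ be the ball $\|z\|\le2/\sqrt\lambda$, which contains all solutions.

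**Upper bound.** We apply to the gradient the reweighting argument of Matoušek [14], which [11] applied to the objective. We need the partition theorem [13]: for fixed $t\ge2$, any $N\ge t$ points of $R^n$ can be divided into groups of between $t$ and $2t$ points so that a hyperplane avoiding the points splits only $O(N^{1-1/n})$ groups.

Take $N$ weighted examples with the same label and total weight $W$. At least half have weight at most $2W/N$. Partition these, with $t$ larger than the dimension of the quadratic polynomials on $R^n$. Averaging over hyperplanes normal to the coordinate axes shows that the diameters of the groups sum to $O(N^{1-1/n})$. So half of the groups have diameter $O(N^{-1/n})$.

In each of these groups, choose a nonzero change of weights that annihilates all quadratic polynomials. Move along it, in one direction or the other, until some weight vanishes. Choose the directions independently, with probabilities that make each expected change zero. This removes $\Omega(N)$ examples and preserves $W$.

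Fix $z\in Z$ with no residual equal to zero. On each side of the hyperplane $r=0$, the gradient of the loss is a polynomial of degree at most 2 in the example. Only split groups therefore change the gradient, each by $O(WN^{-1-(\kappa-1)/n})$. Hoeffding's inequality bounds the total change by
$$O\big(WN^{-\chi/n}\sqrt{\log N}\big),$$
except with probability $N^{-C_2}$, where $C_2$ is as large as we wish. For $\kappa=1$, take a union bound over the $O(N^n)$ subsets cut off by halfspaces. For $\kappa=2$ the gradient is Lipschitz, so take it over a net of $Z$ of polynomial size. Some reweighting thus satisfies the bound for almost all $z\in Z$.

For each label, keep at most one summary of $N$ weighted examples at each of $O(\log m)$ levels. When two summaries share a level, merge them, reduce to $N$ examples by a bounded number of reweightings, and move the result up one level. At the end, the true and summarized objectives differ by a function that is $\eta$-Lipschitz on $Z$, with $\eta=O(N^{-\chi/n}\log^{3/2}m)$.

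If the two minimizers are at distance $\varrho$, the true objective gap of the summarized minimizer lies between $\lambda\varrho^2/2$ and $\eta\varrho$. Hence $\varrho\le2\eta/\lambda$, and the gap is at most $2\eta^2/\lambda$. Storing numbers with $O(\log m)$ bits changes the objective by at most $1/m$, which is negligible. Choosing $N$ so that $\eta\le c\delta$ proves both upper bounds.

**Lower bound.** An objective gap $\delta^2$ implies distance $O(\delta)$, so it suffices to treat accuracy. The first step is an $L^2$ halfspace discrepancy estimate in the tradition of [1].

Divide a fixed cube inside the ball $\|x\|\le1/8$ into $N=\Theta(h^{-n})$ cubes of side $h$. Let $\phi_j$ be the dilated copy, on cube $j$, of a fixed nonzero smooth function that is supported in the unit cube, bounded by 1, and orthogonal to affine functions. Alice holds a sign vector $\epsilon$ from a code with $2^{\Omega(N)}$ words, any two of which differ in at least $N/4$ places. Her examples have label $+1$, total weight $1/100$, and density proportional to $1+\sum\epsilon_j\phi_j$ on the cube.

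Let $f$ be the difference of two such densities. Then $\|f\|_{L^2}\ge c$ and $\|\nabla f\|_{L^2}\le C/h$, so half of the Fourier energy of $f$ lies at frequencies $O(1/h)$. For unit vectors $\omega$ put
$$Q(\omega,t)=\int(t-\omega'x)_+^{\kappa-1}f(x)\,dx.$$
This vanishes for $|t|>1/8$, and its $\kappa$-th derivative in $t$ is the Radon transform of $f$. The Fourier slice and Plancherel theorems give
$$\iint Q^2\,dt\,d\omega=c\int|\hat f(\zeta)|^2\|\zeta\|^{-2\chi}\,d\zeta\ge c\,h^{2\chi}.$$
So $|Q(\omega,t)|\ge ch^\chi$ for some $\omega$ and some $|t|\le1/8$. This number is the difference between the $\gamma$-derivatives of the two losses at $z_0=(\omega,t-1)$.

Bob can make $z_0$ the solution for the first density. Let $F_A\in[0,1/100]$ and $X_A$, with $\|X_A\|\le1/800$, be the integrals of $r_+^{\kappa-1}$ and $r_+^{\kappa-1}x$ against that density at $z_0$. Put
$$F=\tfrac1{10}+F_A+\lambda(t-1),\qquad x_-=(X_A-\omega/20-\lambda\omega)/F.$$
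Then $0.088\le F\le0.11$ and $\|x_-\|\le0.7$. Bob supplies three examples:

- $(-\omega/2,+1)$, whose residual $r$ is at least $3/8$, with weight $r^{1-\kappa}/10$;
- $(x_-,-1)$, whose residual $r$ exceeds 1, with weight $Fr^{1-\kappa}$;
- $(\omega,+1)$, whose residual is at most $-7/8$, with the remaining weight.

Substitution shows that the gradient at $z_0$ vanishes. For the second density, the gradient at $z_0$ has norm at least $ch^\chi$. It is $O(1)$-Lipschitz within distance $1/10$ of $z_0$, because Alice's density is bounded, $\|w\|\ge0.9$, and Bob's residuals keep their signs. The two solutions are therefore at least $ch^\chi$ apart.

Choose $h$ so that this distance is a large constant multiple of $\delta$. By Lemma 2.3, the separation persists, up to a factor 2, when Bob's input is rounded to one of $h^{-O(1)}$ possibilities and the distributions are replaced by lists of total length $m\ge\delta^{-C}$.

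Run $O(\log(1/h))$ independent copies of the algorithm on Alice's list. Continue the stored states with each of Bob's lists, and take coordinatewise medians of the outputs. With probability at least $1/2$, all the medians are within $O(\delta)$ of the corresponding solutions, and they then identify Alice's codeword. The stored states must therefore contain $\Omega(N)$ bits in total. Hence $S\log(1/\delta)=\Omega(\delta^{-n/\chi})$. $\Box$
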